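# When Longer Sequences Hurt: The Sample Complexity of SGD for Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attention matrix of a sequence of $L$ tokens contains $L$ measurements of the attention weights, so long sequences should speed up learning. We show that with a softmax they can slow it down. For a tied rank-one layer at inverse temperature $\beta$, with Gaussian tokens of dimension $d$ and $L\le d^{1/2-\varepsilon}$, optimally tuned one-pass spherical SGD needs $dL^{\theta(\beta)}$ sequences, up to logarithms. We determine $\theta$ for every $\beta$. Under the squared loss it has two phase transitions and is positive exactly when $\beta>1/\sqrt3$. At $\beta=1$ the sample complexity is $dL$, whereas linear attention, or the same softmax layer trained with the cross-entropy, needs $d/L$. The lower bound holds for every sequence single-index target with stochastic-matrix labels and every learning-rate schedule, including adaptive ones.

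---

Arnaboldi et al. (2025) studied stochastic gradient descent (SGD) for the tied attention layer

$$A(z)=\operatorname{softmax}(\beta zz^\top),\qquad z=Xw\in\mathbb R^L, \tag{1}$$

at $\beta=1$. Here $X\in\mathbb R^{L\times d}$ is a sequence, $w$ is a unit vector, and the softmax acts on rows. To analyze the sequence length they passed to linear attention, and they reported simulations in which the two layers scale alike on a scalar target. We keep the softmax and ask: **can a longer sequence make an attention pattern harder for SGD to learn?**

**Assumption 1 (Data distribution).** The samples $(X,Y)$ are i.i.d., and $X$ has independent $\mathcal N(0,1)$ entries. The label $Y$ is a row-stochastic $L\times L$ matrix whose law given $X$ depends only on $z_\star=Xw_\star$, for a unit vector $w_\star$. The target is *matched* if $Y=A(z_\star)$.

With $A=A(Xw)$, we consider three losses:

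$$\ell_{\rm mat}=\|A-Y\|_F^2,\qquad \ell_{\rm out}=\frac1d\|AX-YX\|_F^2,\qquad \ell_{\rm ce}=-\frac1L\sum_{i,j}Y_{ij}\log A_{ij}.$$

The first is the loss of Arnaboldi et al. with the identity reduction map. The second compares the outputs of the layer, as in Cui et al. (2024). The third is the row-wise cross-entropy. Training starts from a uniform $w^0$ and follows

$$w^{\tau+1}=\frac{w^\tau-\gamma_\tau\nabla_w\ell(w^\tau;X^\tau,Y^\tau)}{\|w^\tau-\gamma_\tau\nabla_w\ell(w^\tau;X^\tau,Y^\tau)\|}. \tag{2}$$

Up to a rescaling of $\gamma$, this is the algorithm of Arnaboldi et al. As in their study of the sequence length, there is no positional encoding.

**Main results —**

- We prove upper and lower bounds on the sample complexity of (2) that match in both $d$ and $L$, up to logarithms, for every temperature and all three losses.
- For the squared losses we find three phases. The gradient noise is dominated in turn by ordinary tokens, by a rare token attending to itself, and by a rare token attracting many others.
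- At $\beta=1$, softmax attention with the squared loss is slower than linear attention by a factor $L^2$. The factor is recovered by using the cross-entropy, or by cutting the sequences into short blocks.

**Further related works —** High-dimensional analyses of learning in attention layers usually keep $L$ fixed (Cui et al., 2024; Troiani et al., 2025; Xu et al., 2026). Our upper bound adapts the drift and martingale method of Ben Arous et al. (2021). Their lower bound restricts the learning rate. So does that of Barzilai and Shamir (2026), which covers general architectures and assumes a bound on a gradient condition number that excludes heavy tails. Here the heavy tails determine the answer.

For long sequences, Boursier and Boyer (2025) and Maulen-Soto and Boyer (2026) transfer optimization results from linear to softmax attention. Bohbot et al. (2025) bound the speed at which the output approaches its infinite-length limit. Yang (2026) obtains sharp rates for Gaussian tokens, and shows that the expected error can be driven by a large query meeting an outlying key. That mechanism for the forward pass is the closest precedent for our noise estimates. Giorlandino and Goldt (2025) analyze attention at initialization through the random energy model of Derrida (1981); see also Chen et al. (2025). Heavy-tailed gradient noise and attention sinks were observed empirically by Zhang et al. (2020) and Xiao et al. (2024), respectively. We know of no earlier matching bounds in both $d$ and $L$ for SGD on (1).

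## 1 Setting and definitions

Write $m=\langle w,w_\star\rangle$, and $m_\tau$ for its value at step $\tau$. A *learning-rate rule* chooses $\gamma_\tau\ge0$ as an arbitrary function of $w^0$ and of the samples before step $\tau$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log d$.

**Definition 1 (Weak recovery).** For $\eta\in(0,1)$, let $\tau_\eta=\min\{\tau:|m_\tau|\ge\eta\}$.

**The baseline —** The following proposition describes the most that sequence length can offer.

**Proposition 1.** *Let $L<d$. If each unit vector $w^{\tau+1}$ lies in the span of $w^\tau$ and the rows of $X^\tau$, then*

$$\mathbb E\max_{\tau\le n}m_\tau^2\le\frac1d+\frac{nL}{d-1}.$$

*For linear attention, with loss $L^{-2}\|zz^\top-z_\star z_\star^\top\|_F^2$, a constant learning rate gives $\tau_\eta=\tilde O(d/L)$ with probability $1-o(1)$.*

Thus $d/L$ is the optimal rate, and linear attention attains it.

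## 2 The sample complexity of SGD on long sequences

**Definition 2 (Length exponents).** Let

$$q=\frac{1+\sqrt{1+8/\beta^2}}4,\qquad \chi=1-(1-\beta)_+^2,$$

so that $\beta^2q(2q-1)=1$. Define

$$\theta_{\rm sq}=\max\Big\{-1,\ 1-\frac1\chi,\ 3-2q\Big\},\qquad \theta_{\rm ce}=\max\{-1,\ 1-2q\}.$$

We write $\theta=\theta_{\rm sq}$ for $\ell_{\rm mat}$ and $\ell_{\rm out}$, and $\theta=\theta_{\rm ce}$ for $\ell_{\rm ce}$.

**Theorem 1.** *Fix $\beta>0$, $\eta\in(0,1)$, $\varepsilon\in(0,1/2)$ and one of the three losses. There are constants $L_0,C$ such that, for $L_0\le L\le d^{1/2-\varepsilon}$, the following hold as $d\to\infty$.*

1. *For every target satisfying Assumption 1 and every learning-rate rule, with probability $1-o(1)$,*
$$|m_\tau|\le\frac1{\log d}\qquad\text{for all }\tau\le\frac{dL^\theta}{\log^Cd}.$$
2. *For the matched target there is a constant learning rate such that, with probability $1-o(1)$,*
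$$\tau_\eta\le dL^\theta\log^Cd.$$

*For $\ell_{\rm mat}$ with $\beta\ge1$, and for $\ell_{\rm ce}$ with $\beta\le1$, both statements hold for all $L_0\le L\le d^{1-\varepsilon}$.*

The proofs are in Appendices A–C. At $\beta=1$ the theorem gives $\tilde\Theta(dL)$ for the squared losses. For instance, with $\ell_{\rm mat}$ and $L=d^{0.9}$, SGD needs about $d^{1.9}$ sequences, although $d^{0.1}$ are enough to recover $w_\star$.

## 3 The role of the temperature

Write the gradient as $X^\top h$ with $h\in\mathbb R^L$. Heuristically, a step near $m=0$ increases $m$ by about $\gamma m$, and the normalization decreases it by about $\gamma^2d\,\mathbb E\|h\|^2m$. This suggests a sample complexity of $d\,\mathbb E\|h\|^2$. The proof must also rule out large learning rates, for which the normalization truncates the rare large gradients.

Let $\beta_1=1-1/\sqrt2\approx0.29$, and let $\beta_2\approx0.51$ be the root in $(0,1)$ of $2(2-\beta)^2=(2\chi+1)(\chi+1)$. The exponent has three phases.

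| Phase | Range | $\theta_{\rm sq}$ | Source of the noise |
|---|---|---|---|
| Diffuse | $\beta\le\beta_1$ | $-1$ | ordinary tokens |
| Self-attending | $\beta_1\le\beta\le\beta_2$ | $1-\dfrac1{\beta(2-\beta)}$ | an outlier attending to itself |
| Sink | $\beta\ge\beta_2$ | $\dfrac{5-\sqrt{1+8/\beta^2}}2$ | an outlier attracting many rows |

The exponent changes sign at $\beta=1/\sqrt3$ and tends to $2$ as $\beta\to\infty$.

**Example for $\beta=1$ —** A fraction of about $L^{-1/3}$ of the sequences contain a token with $z_j\approx\sqrt{(8/3)\log L}$. It takes a constant share of the attention of the roughly $L^{2/3}$ rows with $z_i\approx\sqrt{(2/3)\log L}$. These rows all push $z_j$ in the same direction, so $|h_j|\approx L^{2/3}$. Such sequences contribute $L^{-1/3}L^{4/3}=L$ to $\mathbb E\|h\|^2$. The noise comes from the student's own attention matrix, which is why the lower bound holds for every target.

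## 4 The role of the loss

**Cross-entropy —** By Theorem 1, $\ell_{\rm ce}$ attains the optimal rate $d/L$ exactly when $\beta\le1$. For every $\beta\ge1$ we have $\theta_{\rm sq}-\theta_{\rm ce}=2$, so the cross-entropy saves a factor $L^2$.

**Short blocks —** The squared loss also attains the optimal rate if most of the label is discarded.

**Corollary 1.** *Take the matched target, any $\beta$, and $L_0\le L\le d$. Cut each sequence into disjoint blocks of $L_0$ tokens, and label each block by its submatrix of $Y$ with renormalized rows. Then SGD with $\ell_{\rm mat}$ on the blocks reaches overlap $\eta$ from $\tilde O(d/L)$ sequences, with probability $1-o(1)$.*

Indeed, the blocks are independent matched samples of length $L_0$, and Theorem 1 requires $\tilde O(d)$ of them. At $\beta=1$, even keeping a single block per sequence is faster by a factor $L$ than keeping the whole sequence.

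**Limitations —** We have not optimized the logarithms, and we make no claim outside the stated ranges of $L$. The lower bound concerns a fixed temperature and one sequence per step. It does not cover gradient clipping, where the learning rate depends on the current sample.

## A Preliminaries and notations

**Conventions —** The constants $c,C>0$ depend only on $\beta,\eta,\varepsilon$. In Appendix B, $f\lesssim g$ means $f\le Cg\log^CL$, the symbol $o(1)$ refers to $L\to\infty$, and an event is *negligible* if its probability decays faster than every power of $L$. In Appendix C the same conventions apply with $d$ in place of $L$. We drop negligible events from expectations of variables with polynomially bounded moments, as Cauchy–Schwarz allows.

**Standard facts —** We use the following three results.

- Gaussian Poincaré inequality: $\operatorname{Var}f(G)\le\|\operatorname{Cov}G\|_{\rm op}\,\mathbb E\|\nabla f(G)\|^2$ for a Gaussian vector $G$.
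- Hypercontractivity (O'Donnell, 2014, §11.1): if $z,z_\star$ are $m$-correlated standard Gaussian vectors, then $\mathbb Ef(z)g(z_\star)\le\|f\|_{1+|m|}\|g\|_{1+|m|}$.
- The singular values of a standard Gaussian $L\times n$ matrix, $L\le n$, are within $\sqrt L+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Cor. 5.35).

**The gradient —** Let $D=A-Y$, and let $A_i,D_i$ denote rows. Let $B$ be the derivative of the loss with respect to the scores $\beta zz^\top$. Then $\nabla_w\ell=X^\top h$, where

$$h=\beta(B+B^\top)z,\qquad B_{ij}=\begin{cases}2A_{ij}\big(D_{ij}-\langle A_i,D_i\rangle\big)&\text{for }\ell_{\rm mat},\\ D_{ij}/L&\text{for }\ell_{\rm ce}.\end{cases} \tag{3}$$

For $\ell_{\rm out}$, replace $D$ by $DXX^\top/d$ in the first line. The rows of $B$ sum to zero. Split $h=h^0+h^1$, where $h^0$ is obtained by putting $Y=0$ in these formulas. Thus $h^0$ is a function of $(z,XX^\top)$.

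Write $w_\star=mw+\sqrt{1-m^2}\,v$ with $v\perp w$ a unit vector, and set

$$\xi=Xv,\qquad U=\langle z,h\rangle,\qquad V=\langle\xi,h\rangle,\qquad M=1+\|z\|_\infty+\|z_\star\|_\infty+\|\xi\|_\infty.$$

Outside a negligible event, $M\le\log L$. The population loss is a function $\mathcal R(m)$, and rotating $w$ towards $v$ gives

$$\mathbb EV=\sqrt{1-m^2}\,\mathcal R'(m). \tag{4}$$

**The phases —** For $\beta\le1$, the inequality $1-1/\chi\ge3-2q$ is equivalent to $2(2-\beta)^2\ge(2\chi+1)(\chi+1)$. The left side decreases, the right side increases, and they cross at $\beta_2\in(0.5,0.52)$. For $\beta\ge1$ we have $3-2q\ge1>1-1/\chi$. Finally, $1-1/\chi>-1$ exactly when $\beta>\beta_1$. This gives the table in Section 3.

## B Signal and noise in a long sequence

In this appendix the loss is $\ell_{\rm mat}$ or $\ell_{\rm ce}$, and $L$ is large.

### B.1 Moments of the attention matrix

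Define $t_L>0$ by $Le^{-t_L^2/2}=\log^4L$, and let $s_i$ be $\beta z_i$ clipped to $[-t_L,t_L]$. Direct integration gives

$$\mathbb E\,e^{s_i^2/(2\beta^2)}\le1+t_L/\beta\lesssim1. \tag{5}$$

Call a vector *regular* if, for every $s\in[0,t_L]$, at least $Le^{-s^2/2}/\log L$ of its entries are $\ge s$, and at least that many are $\le-s$.

**Lemma 1.** *A standard Gaussian vector with $L$ or $L-1$ entries is regular outside a negligible event. If $z$ is regular, then for all $i,j$,*

$$A_{ij}\le\frac{\log^4L}{L}e^{s_iz_j-s_i^2/2},\qquad A_{ii}\le\frac{\log^4L}{L}e^{\chi z_i^2/2}. \tag{6}$$

*Proof.* The expected number of entries above $s$ is at least $cLe^{-s^2/2}/\sqrt{\log L}\ge c\log^{7/2}L$. Apply Chernoff's bound on a grid of $[0,t_L]$ with mesh at most $1/\log L$. Between grid points, $e^{-s^2/2}$ changes by a factor $1+o(1)$. This proves regularity.

By symmetry, suppose $z_i\ge0$, and put $s=s_i$. If $s=\beta z_i$ or $z_j\le s$, keep only the entries $\ge s$ in the softmax denominator. This gives

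$$A_{ij}\le e^{s(z_j-s)}\,\frac{e^{s^2/2}\log L}{L}.$$

Otherwise $z_j>s=t_L$, and the first bound in (6) exceeds $1$. The second bound follows from $s_iz_i-s_i^2/2\le\chi z_i^2/2$. ∎

Let $r_i=\sum_jA_{ij}^2$ and $k_j=\sum_iA_{ij}^2$.

**Lemma 2.** *We have*

$$\max_{i,j}\mathbb EA_{ij}\lesssim L^{-1},\qquad \mathbb E\big[\|r\|^2+\|k\|^2\big]\lesssim L^{\theta_{\rm sq}},\qquad \mathbb E\|A^\top\mathbf 1\|^2\lesssim L^{2+\theta_{\rm ce}}.$$

*Moreover, $\sum_ir_i^{3/2}\lesssim\|k\|$ for every $z$.*

*Proof.* Let $1/2<p\le\min(q,2)$, so that $p(2p-1)\le\beta^{-2}$. Use (6), integrate over $z_3$, and apply (5):

$$\mathbb E(A_{13}A_{23})^p\lesssim L^{-2p}\,\mathbb E\,e^{\frac{p^2}2(s_1+s_2)^2-\frac p2(s_1^2+s_2^2)}\le L^{-2p}\big(\mathbb E\,e^{p(2p-1)s_1^2/2}\big)^2\lesssim L^{-2p}.$$

For $u=2p-1\le3$ we have $u(u-1)\le p(2p-1)$, so likewise

$$\mathbb EA_{12}^3\le\mathbb EA_{12}^u\lesssim L^{-u}\,\mathbb E\,e^{u(u-1)s_1^2/2}\lesssim L^{1-2p}.$$

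Integrating the diagonal bound over $|z_1|\le\log L$ gives $\mathbb EA_{11}^u\lesssim L^{-u}$ for every $0<u\le1/\chi$. Together with $\mathbb EA_{12}\le1/(L-1)$, which follows from exchangeability, this proves the first claim.

Let $\sum'$ run over distinct $i,i',j$. By Cauchy–Schwarz, and by separating the diagonal,

$$\|r\|^2\le\sum_{i,j}A_{ij}^3,\qquad \|k\|^2\le2\sum_{i,j}A_{ij}^4+2{\sum}'A_{ij}^2A_{i'j}^2,\qquad \|A^\top\mathbf 1\|^2\le2L+2{\sum}'A_{ij}A_{i'j}.$$

With $p=\min(q,2)$, the first two have mean $\lesssim L^{3-2p}+L^{1-\min(3,1/\chi)}\lesssim L^{\theta_{\rm sq}}$. With $p=\min(q,1)$, the third has mean $\lesssim L^{3-2p}=L^{2+\theta_{\rm ce}}$.

For the last claim, order the tokens so that $z$ is nonincreasing. A row with $z_i\ge0$ then satisfies $A_{ij}\le1/j$, so the indices $j>2/r_i$ contribute at most $r_i/2$ to $r_i$. Hence $(r_i/2)^{3/2}\le\sum_jA_{ij}^2/\sqrt j$. The sum over these rows is at most $\sum_jk_j/\sqrt j\le\|k\|\sqrt{1+\log L}$. Reverse the order for the rows with $z_i<0$. ∎

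### B.2 The signal

**Lemma 3.**

(a) *For every target and $|m|\le1/\log L$, we have $\mathbb E\|h^1\|_1\lesssim1$.*

(b) *For the matched target, $\mathcal R(m)=\mathcal R(0)-\sum_{n\ge1}\nu_nm^{2n}$, with $\nu_n\ge0$ and $\nu_1\ge\beta^2/2$.*

*Proof.* (a) By (3), $\|h^1\|_1\le2\beta M$ for $\ell_{\rm ce}$, and $\|h^1\|_1\le8\beta M\langle A,Y\rangle$ for $\ell_{\rm mat}$. A function $0\le f\le1$ satisfies

$$\|f\|_{1+|m|}\le(\mathbb Ef)^{1-|m|}\le e\,(\mathbb Ef+1/L).$$

Apply hypercontractivity to $A_{ij}$ and $\mathbb E[Y_{ij}\mid z_\star]$. Lemma 2 then gives $\mathbb E\langle A,Y\rangle\lesssim L^{-1}\sum_{i,j}(\mathbb EY_{ij}+1/L)=2$.

(b) Put

$$\mu_L=\frac1L\mathbb E\langle A,zz^\top-I\rangle=\mathbb E\Big[z_1\sum_jA_{1j}z_j\Big]-\mathbb EA_{11}.$$

Let $\bar z$ be the mean of the entries of $z$. An exponentially tilted mean increases with the tilt, so $z_1(\sum_jA_{1j}z_j-\bar z)\ge0$. By the law of large numbers, this variable tends almost surely to $\beta z_1^2$. Since $\mathbb Ez_1\bar z$ and $\mathbb EA_{11}$ tend to zero, Fatou's lemma gives $\liminf\mu_L\ge\beta$.

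For $\ell_{\rm ce}$, only the term $-\beta z^\top Yz/L$ has a mean depending on $m$. Since $\mathbb E[zz^\top\mid z_\star]=I+m^2(z_\star z_\star^\top-I)$, we get $\mathcal R(m)=\mathcal R(0)-\beta\mu_Lm^2$.

For $\ell_{\rm mat}$, let $A^{(n)}$ be the degree-$n$ Hermite component of the even function $A$. Then $\nu_n=2\,\mathbb E\|A^{(2n)}\|_F^2$. Since $\mathbb E\|zz^\top-I\|_F^2=L(L+1)$, Cauchy–Schwarz gives $\nu_1\ge2\mu_L^2L/(L+1)$. ∎

### B.3 An upper bound on the noise

**Lemma 4.** *For the matched target and every $m$, we have $\mathbb E\|h\|^2+\operatorname{Var}V\lesssim L^\theta$.*

*Proof.* Regard $z,z_\star,\xi$ as free variables, and put $\partial=\langle\xi,\nabla_z\rangle$, so that $V=\partial\ell$. Let $h^\star=\nabla_{z_\star}\ell=\beta(B^\star+B^{\star\top})z_\star$. The covariance of $(z,z_\star,\xi)$ has norm $2$, so the Poincaré inequality gives

$$\operatorname{Var}V\le2\,\mathbb E\big[\|\partial h\|^2+\|\partial h^\star\|^2+\|h\|^2\big].$$

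For $\ell_{\rm mat}$, the matrix $B^\star$ is $B$ with $A$ and $Y$ exchanged. For $\ell_{\rm ce}$, it is $B^\star_{ij}=-\frac\beta LY_{ij}z_i(z_j-\langle Y_i,z\rangle)$.

Let $r^\star,k^\star$ be the analogues of $r,k$ for $Y$. Since $|\partial A_{ij}|\le4\beta M^2A_{ij}$, the entries of $B,B^\star,\partial B,\partial B^\star$ are bounded in absolute value by $CM^2\bar B_{ij}$, where

$$\bar B_{ij}=\begin{cases}(A_{ij}+Y_{ij})^2+(A_{ij}+Y_{ij})(r_i+r_i^\star)&\text{for }\ell_{\rm mat},\\(A_{ij}+Y_{ij})/L&\text{for }\ell_{\rm ce}.\end{cases}$$

Each of the three norms above is therefore at most $CM^3(\|\bar B\mathbf 1\|+\|\bar B^\top\mathbf 1\|)$. For $\ell_{\rm ce}$ we have $\|\bar B\mathbf 1\|^2=4/L$, and Lemma 2 bounds $\|\bar B^\top\mathbf 1\|$. For $\ell_{\rm mat}$ we have $\|\bar B\mathbf 1\|\le4\|r+r^\star\|$ and

$$\|\bar B^\top\mathbf 1\|\le2\|k+k^\star\|+\sum_i\big(\sqrt{r_i}+\sqrt{r_i^\star}\big)(r_i+r_i^\star)\lesssim\|k\|+\|k^\star\|,$$

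by the last claim of Lemma 2. The moment bounds of that lemma finish the proof. ∎

### B.4 A lower bound on the noise

**Lemma 5.** *Take any target and $|m|\le1/\log L$.*

(a) *Let $a$ range over a fixed compact subset of $(0,1)$, and let $b=\frac12\big(\beta a+\frac1{\beta a}\big)$. With probability $\gtrsim L^{1-b^2}$, we have $\|h\|\gtrsim L^{1-a^2}$ for $\ell_{\rm mat}$ and $\|h\|\gtrsim L^{-a^2}$ for $\ell_{\rm ce}$.*

(b) *Let $\beta\le\beta_2$ and $b=\chi^{-1/2}$. With probability $\gtrsim L^{1-b^2}$, we have $\|h\|\ge2$ for $\ell_{\rm mat}$.*

*Proof.* Put $\Lambda=\sqrt{2\log L}$ and $\delta=1/\log L$. For a token $j$, let $z_{-j}$ collect the other entries of $z$, and write $t=z_j$ and $Z(s)=\sum_{l\ne j}e^{sz_l}$. Let $G_j$ be the event that

$$\sum_iY_{ij}\le2,\quad |z_{\star j}|\le\Lambda,\quad \|z_{-j}\|_\infty\le\Lambda,\quad \|z_{-j}\|_1\le L,\quad z_{-j}\text{ is regular},$$

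and that the further conditions on $z_{-j}$ imposed below hold. The first condition is always satisfied by at least half of the columns. All the others have probability $1-o(1)$. Hence $\sum_j\mathbb P(G_j)\ge L/3$.

On $G_j$ we will find an interval $I_j$ of length $\delta$, determined by $(z_\star,Y,z_{-j})$, such that the claimed bound holds for $|h_j|$ whenever $t\in I_j$, and

$$I_j\subset\Big(\max_{l\ne j}z_l,\ b\Lambda+\frac{C\log\log L}\Lambda\Big].$$

This suffices. Given $(z_\star,Y,z_{-j})$, the variable $t$ is $\mathcal N(mz_{\star j},1-m^2)$, so its density on $I_j$ is $\gtrsim L^{-b^2}$. The events $G_j\cap\{z_j\in I_j\}$ are disjoint, because each makes $z_j$ the largest entry.

When $z_j$ is the largest entry, $A_{ij}$ is the maximum of row $i$ if $z_i\ge0$. If $z_i<0$ it is the minimum, and in particular $A_{ij}\le1/L$.

*(a) A sink.* Let $s=\beta a\Lambda$. Require that $Z(s)\le Le^{s^2/2}\log L$, and that $\gtrsim L^{1-a^2}$ indices $i\ne j$ satisfy $\beta z_i\in[s,s+\delta]$. These conditions have probability $1-o(1)$ by the Markov and Chernoff bounds.

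Define $t_0$ by $e^{st_0}=3Z(s)$, and take $I_j=[t_0,t_0+\delta]$. It has the required location by the bound on $Z(s)$. The partial derivatives of $(s,t)\mapsto st-\log Z(s)$ are $O(\Lambda)$. The selected rows therefore have $A_{ij}=3/4+o(1)$, and hence $r_i\le5/8+o(1)$.

For $\ell_{\rm mat}$ we have $\sum_l|B_{jl}|\le4$, so

$$h_j=2\beta\sum_iz_iA_{ij}\big[(A_{ij}-r_i)-Y_{ij}+\langle A_i,Y_i\rangle\big]+O(\Lambda).$$

Every term $z_iA_{ij}(A_{ij}-r_i)$ is nonnegative, and each selected row contributes at least $c$. The terms with $Y_{ij}$ sum to $O(\Lambda)$. A term with $\langle A_i,Y_i\rangle$ is negative only if $z_i<0$, and is then at least $-\Lambda/L$. Thus $h_j\gtrsim L^{1-a^2}$.

For $\ell_{\rm ce}$, the same observations give $Lh_j=\beta\sum_{i:z_i\ge0}z_iA_{ij}+O(\Lambda)\gtrsim L^{1-a^2}$.

*(b) A self-attending token.* Define $\bar t>0$ by $e^{\chi\bar t^2/2}=3L\log L$. Require $Z(\beta\bar t)\le Le^{\beta^2\bar t^2/2}\log L$. Then $A_{jj}\ge3/4$ at $t=\bar t$. Since $b>1$, the bound (6) gives $A_{jj}=o(1)$ at $t=(1+b)\Lambda/2$.

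Choose $\pi\in\{1/4,3/4\}$ with $|\pi-Y_{jj}|\ge1/4$. Let $t_0$ be the first point between these two values of $t$ at which $A_{jj}=\pi$, and take $I_j=[t_0-\delta,t_0]$. On this interval,

$$A_{jj}=\pi+o(1),\qquad\max_{l\ne j}A_{jl}\le e^{-\beta t(t-\Lambda)}=o(1).$$

Consequently $\sum_{l\ne j}A_{jl}|D_{jl}|=o(1)$ and $|\langle A_j,D_j\rangle|\ge1/16-o(1)$. Since row $j$ of $B$ sums to zero, its contribution to $h_j$ is

$$-\beta\sum_{l\ne j}B_{jl}(2t-z_l)=2\beta\langle A_j,D_j\rangle\sum_{l\ne j}A_{jl}(2t-z_l)+o(t).$$

This has absolute value at least $ct$. It remains to show that the other contribution, $\beta\sum_{i\ne j}B_{ij}z_i$, is $o(t)$.

Rows with $z_i<0$ have $|B_{ij}|\le4/L$ and contribute $O(1)$. Rows with $z_i\ge0$ have $|B_{ij}|\le2A_{ij}(2A_{ij}+Y_{ij})$. They contribute at most $Ct(\Sigma+\sqrt\Sigma)$, where

$$\Sigma=\sum_{i\ne j,\,z_i\ge0}A_{ij}^2\le\frac{\log^8L}{L^2}\sum_{i\ne j}e^{2s_i\bar t-s_i^2}.$$

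Now $2s\bar t-s^2\le\frac{s^2}{2\beta^2}+\frac{2\beta^2\bar t^2}{1+2\beta^2}$ for every $s$. By (5), the last bound on $\Sigma$ has mean

$$\lesssim L^{-1+4\beta/((2-\beta)(1+2\beta^2))}.$$

The exponent is negative, because $4\beta/(1+2\beta^2)\le\sqrt2<2-\beta$. By Markov's inequality we may require, as part of $G_j$, that this bound on $\Sigma$ be $o(1)$. Then $|h_j|\ge ct/2\ge2$. ∎

Define the truncated second moment $\Phi(u)=\mathbb E\min(1,u^2\|h\|^2)$.

**Lemma 6.** *Take any target, $|m|\le1/\log L$ and $u>0$. If $\theta>-1$, then $\Phi(u)\gtrsim\min(u^2L^\theta,L^{-1})$. For $\ell_{\rm mat}$ with $\beta\ge1$, also $\Phi(u)\gtrsim\min(u^2L^\theta,u,L^{-\varepsilon/2})$.*

*Proof.* For $\ell_{\rm mat}$ with $\beta_1<\beta\le\beta_2$, use Lemma 5(b). In the remaining cases $\beta>1/2$, so $1/2<q<1.7$. Use Lemma 5(a) with

$$a_*^2=\frac{q(2q-1)}{4q-1}<1,\qquad b_*^2=\frac{4q^2}{4q-1}\le2,\qquad 2a_*^2+b_*^2=2q.$$

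This proves the first claim.

For the second, $q\le1$ and $a_*<1/\beta\le1$. Choose $a_1\in(a_*,1/\beta)$ for which $b^2\le1+\varepsilon/2$. The function $a^2+b^2$ is convex in $a$ and is at most $2$ at both $a_*$ and $1/\beta$, hence also between them. Lemma 5(a) gives

$$\Phi(u)\gtrsim L^{1-b^2}\min\big(1,u^2L^{2-2a^2}\big),\qquad a\in[a_*,a_1].$$

If $uL^{1-a_*^2}\le1$, take $a=a_*$. If $uL^{1-a_1^2}\ge1$, take $a=a_1$. Otherwise choose $a$ with $uL^{1-a^2}=1$, which gives $\Phi(u)\gtrsim L^{1-b^2}\ge L^{a^2-1}=u$. ∎

## C Hitting times and proofs of the main results

Let $X_1$ be the restriction of $X$ to $w^\perp$. Primes denote values after one step.

### C.1 A lower bound for every learning rate

**Proposition 2.** *Let $L\le d^{1-\varepsilon}$ and take any of the three losses. Suppose that, for all $|m|\le1/\log d$ and $u>0$,*

$$\mathbb E\|h^1\|_1\lesssim1,\qquad\Phi(u)\gtrsim\min\big(u^2L^\theta,\ u,\ Ld^{\varepsilon/2-1}\big). \tag{7}$$

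*Then conclusion 1 of Theorem 1 holds.*

*Proof.* Put $\rho=1/\log d$, $\lambda=\log^4d$ and $\kappa=4L\log^2d/d$. Condition on the past, so that $w$ and $\gamma$ are fixed, and suppose $|m|\le\rho$. A superscript $0$ or $1$ indicates that $h$ is replaced by $h^0$ or $h^1$.

*Step 1: the geometry of an update.* Let $\mathcal E$ be the event that:

- $\|z\|_\infty,\|\xi\|_\infty\le\log d$;
- the singular values of $X_1$ lie in $[\sqrt d/2,2\sqrt d]$;
- $|V^0|\le2\|h^0\|\log d$.

Given $(z,XX^\top)$, the vector $X_1^\top h^0$ is rotation invariant in $w^\perp$, and $V^0$ is its coordinate along $v$. Hence $\mathcal E^c$ is negligible.

Let $\tilde w=w-\gamma X^\top h$, $N=\|\tilde w\|$ and $y=\gamma\|X_1^\top h\|$. On $\mathcal E$ we have $\gamma|U|,\gamma|V|\le\sqrt\kappa\,y$. So $N^2=(1-\gamma U)^2+y^2$ is within a factor $2$ of $1+y^2$, and the same holds for $h^0$. Define

$$\alpha=\langle w',w\rangle,\qquad\omega=\langle w',v\rangle=-\gamma V/N,\qquad x=1-\alpha^2=y^2/N^2,$$

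and $J=2m\sqrt{1-m^2}\,\alpha\omega$. Then $m'=m\alpha+\sqrt{1-m^2}\,\omega$. On $\mathcal E$ we have $\omega^2\le\kappa x$, and therefore

$$m'^2-m^2\le-(m^2-\kappa)x+J,\qquad|J|\le\sqrt{\kappa x},\qquad x\ge\tfrac1{16}\min(1,\gamma^2d\|h\|^2). \tag{8}$$

*Step 2: normalization does not amplify the signal.* We claim that, for every $\gamma$,

$$\big|\mathbb E[J\mathbf 1_{\mathcal E}]\big|\lesssim\gamma. \tag{9}$$

Write $\alpha\omega=-\gamma V\psi$, with $\psi=\langle\tilde w,w\rangle/N^2$. The reflection $X\mapsto X(I-2vv^\top)$ preserves the law of $X$, the event $\mathcal E$ and $\psi^0$, and it changes the sign of $V^0$. Thus $\mathbb E[V^0\psi^0\mathbf 1_{\mathcal E}]=0$. On $\mathcal E$,

$$|\psi-\psi^0|\le\Big\|\frac{\tilde w}{N^2}-\frac{\tilde w^0}{(N^0)^2}\Big\|=\frac{\|\tilde w-\tilde w^0\|}{NN^0}\le\frac{C\gamma\sqrt d\,\|h^1\|}{N^0}.$$

Also $N^0\ge c\gamma\sqrt d\,\|h^0\|$. It follows that

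$$|V\psi-V^0\psi^0|\le|V^1|/N+|V^0|\,|\psi-\psi^0|\le C\|h^1\|_1\log d.$$

The first hypothesis in (7) now gives (9).

*Step 3: a one-step estimate.* Suppose $\rho^2/2\le m^2\le\rho^2$. Then $\lambda(m^2-\kappa)\ge1$, and $\lambda^2\kappa=o(1)$. By (8), on $\mathcal E$,

$$e^{\lambda(m'^2-m^2)}\le e^{-x+\lambda J}\le(1-x/2)(1+\lambda J+\lambda^2J^2)\le1+\lambda J-x/4.$$

Let $\bar x=\mathbb E[x\mathbf 1_{\mathcal E}]$ and $\Gamma=\lambda\mathbb E[J\mathbf 1_{\mathcal E}]-\bar x/4$. We show that $\Gamma\le\Gamma_*:=\log^Cd/(dL^\theta)$ for every $\gamma$.

By (9) and $\theta<2$, we may assume $\gamma\ge d^{-10}$ and $\Gamma>0$. Then (9) gives $\bar x\lesssim\gamma$, while $\mathbb E[|J|\mathbf 1_{\mathcal E}]\le\sqrt{\kappa\bar x}$ gives $\bar x\lesssim L/d$. By (8), $\Phi(\gamma\sqrt d)\le16\bar x+d^{-10}$. Hence (7) implies

$$\min\big(\gamma^2dL^\theta,\ \gamma\sqrt d,\ Ld^{\varepsilon/2-1}\big)\lesssim\min(\gamma,L/d).$$

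The second and third terms exceed the right side by a power of $d$. The minimum must therefore be the first term, so $\gamma\lesssim1/(dL^\theta)$. Now (9) gives $\Gamma\le\Gamma_*$.

*Step 4: iteration.* If $m^2<\rho^2/2$, then (8) gives $m'^2\le2\rho^2/3$ on $\mathcal E$. With probability $1-o(1)$ we have $m_0^2\le\rho^2/2$, and we condition on such a start. Let $T$ be the first time that $|m_\tau|>\rho$. Let $\Psi_\tau=\exp(\lambda m_{\tau\wedge T}^2)$ if $\mathcal E$ held at all steps before $\tau\wedge T$, and $\Psi_\tau=0$ otherwise. We have shown that

$$\mathbb E\Psi_{\tau+1}\le(1+\Gamma_*)\,\mathbb E\Psi_\tau+e^{2\lambda\rho^2/3}.$$

For $n\le1/\Gamma_*\le d^3$, Markov's inequality gives

$$\mathbb P(T\le n)\le(n+1)e^{1-\log^2d/3}+nd^{-10}=o(1).\qquad∎$$

### C.2 An upper bound

**Proposition 3.** *Let the loss be even in $w$, and let $Q\ge1$. Suppose that, for all $m\in[1/(2\sqrt d\log d),\eta]$,*

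$$\mathbb EV\le-cm,\qquad\mathbb E\|X^\top h\|^2+\frac{\mathbb EV^2}{m^2}\le Q. \tag{10}$$

*Then $\gamma=1/(Q\log^2d)$ gives $\tau_\eta\le CQ\log^3d$ with probability $1-o(1)$.*

*Proof.* By symmetry assume $m_0>0$. With probability $1-o(1)$, we have $m_0\ge1/(\sqrt d\log d)$. Put $W=U+\sqrt{1-m^2}\,V/m$, so that $\mathbb EW^2\le2Q$ and

$$\frac{m'}m=\frac{1-\gamma W}{\sqrt{1-2\gamma U+\gamma^2\|X^\top h\|^2}}.$$

If $|\gamma W|\le1/2$, then

$$\log\frac{m'}m\ge-\gamma\sqrt{1-m^2}\,\frac Vm-\gamma^2\big(W^2+\|X^\top h\|^2\big). \tag{11}$$

Let $T$ be the exit time from the stated interval, $c'=c\sqrt{1-\eta^2}$, and $n=\lceil\log d/(c'\gamma)\rceil$. Then $n\gamma^2Q\to0$.

By Markov's inequality, with probability $1-o(1)$ the quantities $\gamma^2(W^2+\|X^\top h\|^2)$ sum to at most $1/4$ over the steps before $T\wedge n$. In particular, (11) applies at each of these steps. The first term in (11) has conditional mean at least $c'\gamma$ and conditional variance at most $\gamma^2Q$. By Doob's inequality, its centered partial sums stay within $1/4$ of zero with probability $1-o(1)$. On these events,

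$$\log m_\tau\ge\log m_0+c'\gamma\tau-\tfrac12\qquad\text{for all }\tau\le T\wedge n.$$

This excludes an exit at the lower end. It also excludes $T>n$, which would give $m_n>1$. ∎

### C.3 Proof of Proposition 1 and Theorem 1

**The span bound —** Let $\Pi$ be the projection onto the row space of $X_1$, a uniform $L$-dimensional subspace of $w^\perp$. Any unit vector $w'$ in the span of $w$ and the rows of $X$ satisfies $m'^2\le m^2+\|\Pi v\|^2$. Since $\mathbb E\|\Pi v\|^2=L/(d-1)$, summing over the steps proves the first part of Proposition 1.

**Lower bounds —** If $\theta=-1$, conclusion 1 follows for all three losses from the span bound and Markov's inequality. If $\theta>-1$, Lemmas 3(a) and 6 give (7) for $\ell_{\rm mat}$ and $\ell_{\rm ce}$. Indeed, $Ld^{\varepsilon/2-1}$ is at most $L^{-1}$ when $L\le d^{1/2-\varepsilon}$, and at most $L^{-\varepsilon/2}$ when $L\le d^{1-\varepsilon}$. Proposition 2 applies.

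**Upper bounds —** Take $\ell_{\rm mat}$ or $\ell_{\rm ce}$, with $L_0\le L\le d$. Outside a negligible event $\|X\|_{\rm op}\le3\sqrt d$, so Lemma 4 gives $\mathbb E\|X^\top h\|^2\lesssim dL^\theta$ for every $m$. On the interval of Proposition 3 it also gives $\operatorname{Var}V/m^2\lesssim dL^\theta$.

By (4) and Lemma 3(b), $\mathbb EV\le-cm$, and $|\mathcal R'(m)|/m$ is nondecreasing. Therefore

$$\frac{(\mathbb EV)^2}{m^2}\le\frac{\mathcal R'(\eta)^2}{\eta^2}\le C\,\mathbb E\|X^\top h\|^2\Big|_{m=\eta}\lesssim dL^\theta.$$

Thus (10) holds with $Q\lesssim dL^\theta$, and Proposition 3 gives conclusion 2.

**Linear attention —** Here

$$\mathcal R(m)=\mathcal R(0)-2(1+1/L)m^2,\qquad h=\frac4{L^2}\big(\|z\|^2z-\langle z,z_\star\rangle z_\star\big).$$

Hence $\mathbb E\|h\|^2\le C/L$, and $\operatorname{Var}V\le C/L$ by the Poincaré inequality. The preceding paragraph applies with $\theta=-1$ and completes the proof of Proposition 1.

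**The output loss —** Let $L\le d^{1/2-\varepsilon}$ and $K=XX^\top/d-I$. Write the quantities for $\ell_{\rm out}$ as $B+\hat B$, $h+\hat h$ and $V+\hat V$, where $B,h,V$ belong to $\ell_{\rm mat}$. Outside a negligible event,

$$\max_{j,l}|K_{jl}|\le\frac{\log d}{\sqrt d},\qquad\|K\|_{\rm op}\le L^{-1/2},\qquad M\le\log d.$$

The rows of $D$ have $\ell^1$ norm at most $2$, so (3) gives

$$|\hat B_{ij}|\le8A_{ij}\max_{l,l'}|K_{ll'}|\le d^{-\varepsilon/2}A_{ij}/L. \tag{12}$$

The same bound holds for the part of $\hat B$ that is linear in $Y$. Hence $\|\hat h\|_1$ and $\|\hat h^1\|_1$ are $o(1)$, and the bound of Lemma 3(a) persists. The events used for the first claim of Lemma 6 have probability $\gtrsim1/L$, and on them $\|h\|\ge2$. That claim therefore persists too, and Proposition 2 gives conclusion 1.

For conclusion 2, take the matched target. Since $r_i\ge1/L$, (12) gives $|\hat B_{ij}|\le\bar B_{ij}$, so $\mathbb E\|\hat h\|^2\lesssim L^\theta$ as in Lemma 4. Next, $\hat V=2\langle\partial A,DK\rangle$ and $\|A\|_F^2\le\sqrt L\,\|k\|$. Therefore

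$$|\hat V|\le CM^2L^{-1/2}\big(\|A\|_F^2+\|Y\|_F^2\big)\le CM^2\big(\|k\|+\|k^\star\|\big),$$

and $\mathbb E\hat V^2\lesssim L^\theta$ by Lemma 2. Finally,

$$\mathbb E[K\mid z,\xi]=\frac{zz^\top+\xi\xi^\top-2I}d,\qquad\sum_{i,j}|\partial A_{ij}|\le4\beta M^2L.$$

Since $\partial A$ and $D$ are functions of $(z,\xi)$, we get $|\mathbb E\hat V|\lesssim L/d\le d^{-1/2-\varepsilon}$. This is $o(m)$ on the interval of Proposition 3. Thus (10) holds for $\ell_{\rm out}$ with $Q\lesssim dL^\theta$, which completes the proof of Theorem 1. ∎
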